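# BOUNDARY LAYERS AND GLOBAL RATES FOR MIXING DENSITIES IN DISCRETE EXPONENTIAL FAMILY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation, under $L^p$-loss, of a mixing density of smoothness $\alpha$ in a discrete exponential family $C(\theta)q(x)\theta^x$, $0<\theta<\theta^*$, where $\theta^*$ is finite and known. Suppose that $q$ decays at most exponentially. Loh and Zhang (1996) showed that the pointwise rate $(\log n)^{-\alpha}$ is attained globally if $C$ is smooth and vanishes at most polynomially at $\theta^*$. We show that their conditions on $C$ can be replaced by $\log\{1/C(\theta)\}=O((\theta^*-\theta)^{-1/2})$, and by no weaker monotone bound. For estimators that distinguish only counts of size $O(\log n)$, the new condition is necessary in every family. Without it, the global minimax rate over all estimators can be arbitrarily slow, although the rate away from $\theta^*$ is unchanged. We also give an upper bound that requires no condition on $C$, and a lower bound of the same form for a family whose normalizing function is prescribed up to bounded factors. Among families with $C(\theta)\asymp\exp\{-(\theta^*-\theta)^{-\kappa}\}$, the slowest minimax rate is $(\log n)^{-\alpha\min\{1,(\kappa+2)/(2\kappa+1)\}}$.

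**Key words and phrases:** Boundary layer, censored counts, discrete exponential family, lacunary series, minimax lower bound, mixing density.

## 1. Introduction

Suppose that the counts $X_1,\ldots,X_n$ are drawn independently from

$$f(x;g)=\int_0^{\theta^*}f(x|\theta)g(\theta)d\theta,\qquad f(x|\theta)=C(\theta)q(x)\theta^x,\quad x=0,1,\ldots,\tag{1}$$

where $q(x)>0$ and $\theta^*<\infty$ are known, and $g$ is an unknown density of smoothness $\alpha$. After a change of scale we may take $\theta^*=1$. The usual assumption on the family is that, for some $B_0,B>0$ and $\beta\ge0$,

$$q(x)B_0B^x(x!)^\beta\ge1,\qquad\forall x\ge0.\tag{2}$$

Put $L_n=\log n$ if $\beta=0$, and $L_n=\log n/\log\log n$ if $\beta>0$.

Zhang (1995) estimated $g$ at a fixed interior point under (2). Loh and Zhang (1996), hereafter LZ, modified his kernel estimator near the boundary and obtained the rate $L_n^{-\alpha}$ under global $L^p$-loss. Besides (2) and bounds on the derivatives of $C$, they required

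$$\inf_{0<\theta<1}C(\theta)/(1-\theta)^\gamma>0\quad\text{for some }\gamma\ge0.\tag{3}$$

Their lower bound $(\log n)^{-\alpha}$ comes from perturbations inside the parameter interval. It therefore does not tell whether the boundary can make the problem harder.

We show that it can, and determine how far (3) may be relaxed. The critical condition is

$$\log\{1/C(\theta)\}=O((1-\theta)^{-1/2}),\qquad\theta\to1.\tag{4}$$

Section 2 gives a kernel estimator with risk $O(L_n^{-\alpha})$ under (2) and (4) alone. Section 3 uses the large counts to improve it when (4) fails. Section 4 finds, for every family, the accuracy attainable from the small counts. It follows that (4) is necessary for estimators based on counts of size $O(L_n)$. We also show there that (3) is necessary for the estimator of LZ, under a mild condition on its bandwidths. Section 5 gives a lower bound over all estimators. It shows that no weaker monotone bound can replace (4), and that the global rate can be arbitrarily slow under (2). Appendices I, II and III contain the proofs for Sections 2–3, 4 and 5 respectively.

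Our main conclusion is that the pointwise and global problems can have different optimal rates. The families that exhibit this have very irregular $q$. This cannot be avoided, since the two rates agree whenever $q(x-1)/q(x)$ is bounded. The restrictions found in Section 4, in contrast, also affect familiar families. We do not treat $\theta^*=\infty$ or the mixing distribution function.

Orthogonal polynomial estimators and their minimax properties in Hilbert norms were studied by Hengartner (1997), Loh and Zhang (1997), and Roueff and Rydén (2005). Han, Miao and Shen (2023) obtained Wasserstein rates for maximum likelihood when $\theta^*$ is below the radius of convergence, so that $C$ does not vanish. We know of no earlier work that determines the effect of a rapidly vanishing $C$ on the global rate.

Several of our tools have precedents. Han, Miao and Shen (2023) multiply an approximating polynomial by a partial sum of $1/C$. Perturbations that preserve the first few probabilities are used in Proposition 1 of Roueff and Rydén (2005), following Hengartner (1997). Our Lemma 4 is a restricted range inequality of the kind studied by Mhaskar and Saff (1985), and Lubinsky (1997) proved related approximation theorems for regular exponential weights. The choice of tangent lines in Appendix III goes back to Erdős and Kővári (1956); see Abakumov and Doubtsov (2015) for the unit disk.

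We write $\alpha=\alpha'+\alpha''$ with $\alpha'$ an integer and $0<\alpha''\le1$. The symbols $\varepsilon$ and $K$ stand for positive constants, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Constants may depend on the family, the kernel and the smoothness class, but not on $n$ or $g$. The notation $f(x;\cdot)$ is also used for signed functions.

## 2. Kernel Estimators

We use the classes of LZ. Let $\alpha>0$, $1\le p\le\infty$ and $w\in L^p(0,1)$. Densities on $(0,1)$ are extended by zero. Let $\mathcal G(p,w,M)$ consist of the densities $g$ such that $g^{(\alpha'-1)}$ is absolutely continuous on the line when $\alpha'\ge1$, and

$$\|w(\theta)\{g^{(\alpha')}(\theta+t)-g^{(\alpha')}(\theta)\}\|_p\le M|t|^{\alpha''},\qquad\forall t.\tag{5}$$

The norm is taken over $(0,1)$. The maximum risk of an estimator is $R_n(\hat g)=\sup_{g\in\mathcal G}E_g\|w(\hat g-g)\|_p$.

The boundary is best described in the parameter $s=-\log\theta$. Set

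$$\psi(s)=\log\{1/C(e^{-s})\},\qquad\mu(s)=-\psi'(s),\qquad J(\delta)=\int_\delta^1\frac{\mu(s)}{\sqrt s}ds.\tag{6}$$

Thus $\psi$ is convex and decreasing, and $\mu(s)$ is the mean count at $\theta=e^{-s}$. For $m\ge1$, define $r(m)\in(0,1]$ as the unique solution of

$$1/r+J(r)=m.\tag{7}$$

Then $r(m)\ge1/m$, and $r(m)$ decreases to zero. We shall see that $r(m)$ is the resolution provided by counts of order at most $m$.

Let $k$ be a symmetric kernel whose Fourier transform vanishes outside $[-1,1]$. Assume that $\int k=1$, that $\int y^jk(y)dy=0$ for $1\le j\le\alpha'$, and that $\int(1+|y|^\alpha)|k(y)|dy<\infty$. Every derivative of $k$ is bounded by $\|k\|_1$. Hence

$$ck(c(\theta-y))=\sum_{j\ge0}k_j(\theta)y^j,\qquad|k_j(\theta)|\le\|k\|_1c^{j+1}/j!.\tag{8}$$

When $C$ vanishes at $1$, the estimator of LZ is, with $c=c_n$ and a constant $a^*>0$,

$$\hat g_n^{LZ}(\theta)=\frac{I\{\theta\le1-a^*/c_n\}}{nC(\theta)}\sum_{i=1}^n\frac{k_{X_i}(\theta)}{q(X_i)}I\{X_i\le m_n\}.\tag{9}$$

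It smooths $Cg$ and then divides by $C$. We reverse these operations. Lemma 1 of Appendix I constructs an explicit polynomial $P_c(\theta)=\sum_x\pi_x\theta^x$, of degree at most $9c$, such that $P_cC$ is close to $1$ for $\theta\le e^{-2r(c)}$. Taking $\pi_x=0$ for $x<0$ and $c=c_n$, define

$$K_n(x,\theta)=\frac1{q(x)}\sum_{j=0}^{4c}k_j(\theta)\pi_{x-j},\qquad\hat g_n(\theta)=n^{-1}\sum_{i=1}^nK_n(X_i,\theta).\tag{10}$$

The integers $c_n\to\infty$ are chosen so that

$$e^{20c_n}\max_{0\le x\le13c_n}1/q(x)\le n^{1/4}.\tag{11}$$

Under (2) we may and do take $c_n=\lfloor\varepsilon L_n\rfloor$ with a small $\varepsilon$.

**Theorem 1.** *For every family* (1)*, the estimator given by* (10) *and* (11) *satisfies $R_n(\hat g_n)=O(r(c_n)^\alpha)$. If the loss is restricted to $\theta\le e^{-3r(c_n)}$, its maximum risk is $O(c_n^{-\alpha})$.*

Since $J(\delta)\le\delta^{-1/2}\{\psi(\delta)-\psi(1)\}$, we obtain the following.

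**Corollary 1.** *Suppose* (2) *holds and $\log\{1/C(\theta)\}=O((1-\theta)^{-\kappa})$ with $\kappa\ge1/2$. Then $R_n(\hat g_n)=O(L_n^{-2\alpha/(2\kappa+1)})$. In particular, $R_n(\hat g_n)=O(L_n^{-\alpha})$ under* (2) *and* (4)*.*

**Remark.** If $q(x-1)\le Bq(x)$ for all $x\ge1$, we can take $\pi_x=q(x)$ in (10). This amounts to using the classical unbiased estimators $q(X-j)/q(X)$ of $\theta^j$, which are bounded by $B^j$. The bias is then $O(c^{-\alpha})$ and the stochastic error is $O(ce^{Bc}n^{-1/2})$. So the rate $(\log n)^{-\alpha}$ is attained with no condition on $C$. Unlike (9) and (10), this estimator uses counts of all sizes.

## 3. Using the Large Counts

Near the boundary, the size of a single count may locate $\theta$ more accurately than $r(c_n)$. Define

$$\ell(\delta)=\sup\{t-s:\ 0<s<t\le\delta,\ (t-s)\{\mu(s)-\mu(t)\}\le1\}.\tag{12}$$

The product in (12) is the symmetrized Kullback–Leibler divergence between $f(\cdot|e^{-s})$ and $f(\cdot|e^{-t})$. We call $[s,t]$ *flat* if this product is at most $1$. Clearly $\ell(\delta)\le\delta$.

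Let $r=r(c_n)$, $h=\ell(4r)+1/c_n$ and $H=B_1h$, where $B_1\ge1$ is a constant. Put $\tilde g_n(\theta)=\hat g_n(\theta)$ if $\theta\le e^{-3r}$ or if $r<4(\alpha'+1)H$. In the remaining case let $z_i=\theta-iH=e^{-t_i}$ for $0\le i\le\alpha'+1$. For $i\ge1$, let $Y_i$ be the proportion of the sample in $(\mu(t_i),\mu(t_{i-1})]$, and let $\varphi_i(y)$ be the probability of that interval under $f(\cdot|y)$. Define

$$\tilde g_n(\theta)=H^{-1}\sum_{i=1}^{\alpha'+1}a_iY_i,\tag{13}$$

where the $a_i=a_i(\theta)$ solve

$$H^{-1}\sum_ia_i\int_0^1\varphi_i(y)\{(y-\theta)/H\}^jdy=I\{j=0\},\qquad0\le j\le\alpha'.\tag{14}$$

**Theorem 2.** *Let $B_1$ be large enough, depending only on $\alpha$. For every family* (1) *and all large $n$, the system* (14) *has a unique solution, and*

$$R_n(\tilde g_n)=O(1)\{1/c_n+\ell(4r(c_n))\}^\alpha.$$

## 4. Lower Bounds for Estimators Based on Small Counts

In this section and the next we take $w=1$, and assume that $\mathcal G(p,1,M')$ is nonempty for some $M'<M$.

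Call an estimator *$m$-censored* if it depends on the data only through $\min(X_i,m+1)$, $1\le i\le n$. The estimator (10) is $13c_n$-censored. The estimator (9) and the orthogonal polynomial estimators are also censored, at their truncation levels. Let $R^*_{n,m}$ be the infimum of $R_n$ over $m$-censored estimators, and $R_n^*$ the infimum over all estimators.

**Theorem 3.** *For every family* (1) *there is $\varepsilon>0$ such that $R^*_{n,m}\ge\varepsilon r(20m)^\alpha$ for all large $m$ and all $n$.*

Together with Theorem 1, this places $R^*_{n,13c_n}$ between constant multiples of $r(260c_n)^\alpha$ and $r(c_n)^\alpha$. The proof shows that a change of $g$ in the boundary layer can be concealed from the small counts by a far smaller change outside it.

**Corollary 2.** *Suppose* (2) *holds. There is a sequence $m_n=O(L_n)$ with $R^*_{n,m_n}=O(L_n^{-\alpha})$ if and only if* (4) *holds.*

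The estimator (9) cannot reach this threshold.

**Theorem 4.** *Let $c_n\to\infty$, $c_{n+1}=O(c_n)$ and $m_n+1\ge ec_n$ in* (9)*. If $R_n(\hat g_n^{LZ})=O(c_n^{-\alpha})$, then* (3) *holds.*

The condition on $m_n$ is implied by the tuning rule of LZ.

## 5. Optimal Rate of Convergence

The quantities $\mu$, $J$, $r$ and $\ell$ make sense for any convex nonincreasing function $\psi$ on $(0,\infty)$, with the left derivative used in (6). Our main result is a converse to Theorem 2 for an arbitrary normalizing function that vanishes at the boundary.

**Theorem 5.** *Let $\beta\ge0$, and let $\psi$ be convex and nonincreasing on $(0,\infty)$ with $\psi(0+)=\infty$. There is a family* (1) *satisfying* (2)*, with $\log\{1/C(e^{-s})\}=\psi(s)+O(1)$ as $s\to0$, for which the following holds. For every $\alpha>0$ and $1\le p\le\infty$ there are $\varepsilon,K>0$ such that*

$$R_n^*\ge\varepsilon\{1/L_n+\ell(r(KL_n)/12)\}^\alpha\quad\text{for all large }n.$$

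By Lemma 5 of Appendix III, it does not matter whether $r$ and $\ell$ are computed from $\psi$ or from the family. The family is obtained from $q_0(x)=2^{-x}(x!)^{-\beta}$ by enlarging the coefficients along a sparse sequence $x_1<x_2<\cdots$. We perturb $g$ without changing the probability of any small count or of any of the infinitely many counts $x_j$.

**Corollary 3.** *Let $\beta\ge0$.*

(i) *Let $\phi>0$ be nonincreasing on $(0,1]$, with $\limsup_{\delta\to0}\sqrt\delta\,\phi(\delta)=\infty$. There is a family satisfying* (2) *and $\log\{1/C(\theta)\}\le\phi(1-\theta)$ for which $\limsup_nL_n^\alpha R_n^*=\infty$.*

(ii) *Let $\varrho(m)>0$ be nonincreasing on $[1,\infty)$ with limit zero, and let $m\varrho(m)$ be nondecreasing. There is a family satisfying* (2) *for which $R_n^*\asymp\varrho(L_n)^\alpha$.*

(iii) *Let $\psi$ be as in Theorem* 5*, with $\mu(\delta)=O(\mu(2\delta))$ as $\delta\to0$. Then $R_n^*=O(L_n^{-\alpha})$ for every family satisfying* (2) *and $C(e^{-s})\asymp e^{-\psi(s)}$ as $s\to0$ if and only if $\ell(\delta)J(\delta)=O(1)$.*

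In (i) and (ii), Theorem 1 still gives the rate $L_n^{-\alpha}$ on each interval $(0,a]$ with $a<1$.

**Example.** Let $1/C(\theta)=\exp\{(1-\theta)^{-\kappa}\}$ with $\kappa>0$. These distributions are Poisson sums of negative binomial variables, and are of Pólya–Aeppli type for $\kappa=1$. The derivative of $1/C$ is $(1-\theta)^{-1}$ times a series with nonnegative coefficients. Hence $xq(x)$ is nondecreasing, the Remark of Section 2 applies, and (2) holds with $\beta=0$. Condition (3) fails, so the estimator of LZ misses the optimal rate for every $\kappa$.

Here $J(\delta)\asymp\delta^{-\kappa-1/2}$ and $\ell(\delta)\asymp\delta^{1+\kappa/2}$. Our results and the lower bound of LZ give the following exact orders $(\log n)^{-\alpha\zeta}$ for the minimax risk. All families in the table satisfy (2) with $\beta=0$.

| Family | Estimators | $\zeta$ |
|---|---|---|
| This family | all | $1$ |
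| This family | $m_n$-censored, $m_n\asymp\log n$ | $\min\{1,\ 2/(2\kappa+1)\}$ |
| Worst family with the same $C$ up to bounded factors | all | $\min\{1,\ (\kappa+2)/(2\kappa+1)\}$ |
| Worst family with $\log(1/C)=O((1-\theta)^{-\kappa})$ | all | $\min\{1,\ 2/(2\kappa+1)\}$ |

For the last row with $\kappa>1/2$, take $\varrho(m)=m^{-2/(2\kappa+1)}$ in Corollary 3 (ii). The function $\psi$ constructed in its proof is then $O(s^{-\kappa})$.

## Appendix I. Proofs of the Upper Bounds

Let $\mathrm{Rem}(\theta,t)=g(\theta+t)-\sum_{j\le\alpha'}g^{(j)}(\theta)t^j/j!$. By (5) and the integral form of the remainder,

$$\|w\,\mathrm{Rem}(\cdot,t)\|_p\le M|t|^\alpha.\tag{15}$$

We shall often use the following consequence of (6), valid for $\delta\le1/2$:

$$\sqrt\delta\{J(\delta)-J(2\delta)\}\le\psi(\delta)-\psi(2\delta)\le\sqrt{2\delta}\{J(\delta)-J(2\delta)\}.\tag{16}$$

**Lemma 1.** *For every large integer $c$ there is a polynomial $P_c$ of degree at most $9c$ such that $|P_cC-1|\le e^{-\sqrt c/2}$ on $[0,e^{-2r(c)}]$, $|P_cC|\le2$ on $[0,1)$, and $|P_c|\le e^{2c}$ on $[0,1]$.*

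**Proof.** Let $r=r(c)$, so that $r\ge1/c$ and $J(r)\le c$. Put $N=3c/\sqrt r$ and $Z(z)=\sum_{x\le N}q(x)z^x$. Then $Z(\theta)C(\theta)=P(X\le N|\theta)$, which decreases in $\theta$. By Chernoff's bound and (16), for $\theta\le e^{-2r}$,

$$0\le1-Z(\theta)C(\theta)\le\exp\{\psi(r)-\psi(2r)-rN\}\le e^{-\sqrt c}.\tag{17}$$

Also $|Z(z)|\le\exp\{\psi(r)+6c\sqrt r\}$ for $|z|\le e^r$.

We lower the degree of $Z$ by interpolation. Let $\delta_i=2^ir$, and let $i_0$ satisfy $1/2<\delta_{i_0}\le1$. For $0\le i<i_0$ put $d_i=\lceil\{\psi(\delta_i)-\psi(\delta_{i+1})\}/\sqrt{\delta_i}\rceil$. By (16), $\sum d_i\le\sqrt2c+i_0\le2c$. With $T_d$ the Chebyshev polynomial of degree $d$, set

$$\omega(z)=T_{7c}(2z-1)\prod_{i<i_0}T_{d_i}(2e^{\delta_i}z-1).$$

Let $P_c$ interpolate $Z$ at the zeros of $\omega$, counted with multiplicity.

Each factor $T_d(2e^\delta z-1)$, $0\le\delta\le1/2$, has its zeros in $(0,1)$. On $|z|=e^r$ its modulus is therefore at least $T_d(2e^{\delta+r}-1)$. This number exceeds both $e^{d\sqrt{\delta+r}}/2$ and the maximum modulus of the factor on $[0,1]$. On $[0,e^{-\delta}]$ the factor is bounded by $1$. Thus, for $\theta=e^{-s}$ and $|z|=e^r$,

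$$|\omega(\theta)/\omega(z)|\le2^{i_0+1}\exp\Big[-7c\sqrt r-\sum_{i<i_0,\ \delta_i\le s}\{\psi(\delta_i)-\psi(\delta_{i+1})\}\Big].$$

The sum is nonnegative. It telescopes, and it is at least $\psi(r)-\psi(s)-O(1)$ because $\psi$ is bounded on $[1/2,\infty)$. Hermite's formula

$$Z(\theta)-P_c(\theta)=\frac1{2\pi i}\oint_{|z|=e^r}\frac{\omega(\theta)Z(z)}{\omega(z)(z-\theta)}dz$$

now gives $|Z-P_c|\le O(c^2)e^{-\sqrt c}\min\{1/C,e^{\psi(r)}\}$ on $[0,1)$. The first two assertions follow from this and (17). The third follows from the bound on $|Z|$, since $\psi(r)\le\psi(1)+c$ and $r\to0$. ∎

**Proof of Theorem 1.** Write $c=c_n$ and $r=r(c)$. By the Bernstein–Walsh inequality, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $6^d$ on the unit circle. Hence $|\pi_x|\le6^{9c}e^{2c}$, and (8) and (11) give $|K_n|\le n^{1/4}$ for large $n$. Since $K_n(x,\cdot)=0$ for $x>13c$ and $c=O(\log n)$,

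$$E_g\|w(\hat g_n-E_g\hat g_n)\|_p=O(cn^{-1/4})=o(c^{-\alpha}).$$

Truncating (8) at $j=4c$ causes an error $O(e^{-c})$ for $0\le y\le1$. Therefore

$$E_g\hat g_n(\theta)=\int_0^1ck(c(\theta-y))P_c(y)C(y)g(y)dy+O(e^{-c}).$$

Let $\chi(y)=I\{y>e^{-2r}\}$. By Lemma 1 and the moment conditions on $k$, the absolute bias is at most

$$\int|k(v)|\{|\mathrm{Rem}(\theta,v/c)|+3(g\chi)(\theta+v/c)\}dv+O(ce^{-\sqrt c/2}).\tag{18}$$

Fix $t$ and put $\tau=2r+|t|$. If $\chi(\theta+t)=1$, then $g(\theta+i\tau)=0$ for $1\le i\le\alpha'+1$. The Taylor polynomial of $g$ at $\theta$ then takes the values $-\mathrm{Rem}(\theta,i\tau)$ at these points. Lagrange interpolation yields

$$(g\chi)(\theta+t)\le|\mathrm{Rem}(\theta,t)|+O(1)\sum_{i=1}^{\alpha'+1}|\mathrm{Rem}(\theta,i\tau)|.$$

By (15), the weighted norm of this function is $O((r+|t|)^\alpha)$. Minkowski's inequality in (18) gives the first assertion. For $\theta\le e^{-3r}$, we have $\chi(\theta+t)=0$ unless $t\ge r/2$. The norm over this range is thus $O(|t|^\alpha)$, which gives the second assertion. ∎

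**Proof of Theorem 2.** By Theorem 1 we need only consider the case in which (13) is used. Then $t_i+h\le4r$ for large $n$. As $h>\ell(4r)$, we have $|\mu(v)-\mu(t_i)|\ge1/h$ whenever $v>0$ and $|v-t_i|\ge h$. For $y=e^{-s}$, Chernoff's bound gives

$$|P(X\le\mu(t_i)|y)-I\{y<z_i\}|\le\exp\Big\{-\Big|\int_s^{t_i}\{\mu(v)-\mu(t_i)\}dv\Big|\Big\}\le e^{1-|y-z_i|/h}.$$

Consequently the matrix of (14) is within $O(1/B_1)$ of the matrix with entries $\int_{-i}^{1-i}v^jdv$, with a constant that depends only on $\alpha$. The latter matrix is invertible, since a polynomial of degree at most $\alpha'$ with zero integral over $\alpha'+1$ disjoint intervals vanishes. For large $B_1$, the $a_i$ therefore exist and are uniformly bounded.

It follows that the kernel $H^{-1}\sum_ia_i\varphi_i(y)$ is $O(H^{-1})e^{-|y-\theta|/H}$, uniformly in $\theta$. By (14), the absolute bias is at most $O(H^{-1})\int e^{-|t|/H}|\mathrm{Rem}(\theta,t)|dt$. Its weighted norm is $O(H^\alpha)$ by (15). The stochastic error is at most $O(1/H)$ times the Kolmogorov distance between the empirical and true laws of the counts. Its mean is $O(c_nn^{-1/2})$. ∎

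## Appendix II. Proofs of the Lower Bounds for Small Counts

A *bump* is a translate and dilate of a fixed nonzero, nonnegative $C^\infty$ function of compact support, times a positive constant. We call $\Delta$ a *perturbation at scale* $u\le1$ if $\int\Delta=0$ and there is $\bar\Delta\ge|\Delta|$ such that both functions are smooth with compact support in $(0,1)$, and

$$\|\Delta\|_p\ge\varepsilon u^\alpha,\qquad\|\Delta^{(j)}\|_p+\|\bar\Delta^{(j)}\|_p=O(u^{\alpha-j}),\quad0\le j\le\alpha'+1.\tag{19}$$

The constants in (19) must not depend on $u$, $m$ or $n$.

**Lemma 2.** *Let $\Delta$ be a perturbation at scale $u$. If $f(x;\Delta)=0$ for $x\le m$, then $R^*_{n,m}\ge\varepsilon u^\alpha$. If $\sum_x|f(x;\Delta)|=O(1/n)$, then $R_n^*\ge\varepsilon u^\alpha$.*

**Proof.** For both $\Delta$ and $\bar\Delta$, the left side of (5) is $O(\min\{u^{\alpha''},|t|u^{\alpha''-1}\})=O(|t|^{\alpha''})$. Take $g_0\in\mathcal G(p,1,M')$. For a small fixed $\eta>0$, the two functions

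$$g_\pm=\Big(1-\eta\int\bar\Delta\Big)g_0+\eta(\bar\Delta\pm\Delta)$$

belong to $\mathcal G(p,1,M)$. In the first case they give the censored sample the same law. In the second case the laws of the full sample are within total variation distance $1/2$ if $\eta$ is small. The two-point bound gives a maximum risk of at least $\eta\|\Delta\|_p/2$. ∎

**Lemma 3.** *Any $m$ linear functionals vanish simultaneously at some perturbation at scale $1/m$ supported in $[1/4,1/2]$.*

**Proof.** Take $m+2$ disjoint translates of a bump of width $\asymp1/m$. Some nonzero linear combination $\Delta$ is annihilated by the functionals and has zero integral. Normalize it so that $\|\Delta\|_p=m^{-\alpha}$, and put $\bar\Delta=|\Delta|$. Then (19) holds because the supports are disjoint. ∎

**Lemma 4.** *Let $\psi$ be convex and nonincreasing, $\delta\le1/40$ and $J(\delta)\ge10m$. Every polynomial $Q$ of degree at most $m$ satisfies*

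$$\sup_{0<v\le\delta}|Q(e^{-v})|e^{-\psi(v)}\le e^{-m\sqrt\delta}\max_{2\delta\le s\le3}|Q(e^{-s})|e^{-\psi(s)}.$$

**Proof.** Assume that the maximum on the right is $1$. Put $a=e^{-3}$, $b=e^{-2\delta}$ and $y=e^{-v}$. For the complement of $[a,b]$ in the extended plane, let $G$ be the Green function with pole at infinity and $\omega_y$ the harmonic measure at $y$. Since $\log|Q|-mG$ is subharmonic there,

$$\log|Q(y)|-\psi(v)\le mG(y)-\int_v^3\mu(s)\,\omega_y([a,e^{-s}])ds.\tag{20}$$

As $b-a\ge0.9$, we have $G(y)=2\,\mathrm{arsinh}\sqrt{(y-b)/(b-a)}\le3\sqrt\delta$. The map $\theta\mapsto1/(y-\theta)$ takes $\omega_y$ to an arcsine law, so

$$\omega_y([a,\theta])=\frac2\pi\arcsin\sqrt{\frac{(y-b)(\theta-a)}{(b-a)(y-\theta)}},\qquad a\le\theta\le b.$$

Here $(y-b)/(b-a)\ge\delta$. For $\theta=e^{-s}$ with $2\delta\le s\le1$, we also have $(\theta-a)/(y-\theta)\ge(1-e^{-2})/(e^s-1)\ge1/(2s)$. Hence $\omega_y([a,e^{-s}])\ge0.4\sqrt{\delta/s}$. This holds for $\delta\le s\le2\delta$ as well, because the measure is then $1$. The right side of (20) is thus at most $\{3m-0.4J(\delta)\}\sqrt\delta\le-m\sqrt\delta$. ∎

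**Proof of Theorem 3.** Let $\delta=r(20m)$. If $\delta\le1/(10m)$, apply Lemmas 2 and 3 to the functionals $f(x;\cdot)$, $x\le m$. Otherwise $10m\le J(\delta)\le20m$. By (16), $\mu(2\delta)\le\sqrt{2/\delta}\,J(\delta)=O(m^{3/2})$. So $(\log C)'=O(m^{3/2})$ on $[a,b]=[e^{-3},e^{-2\delta}]$.

Give the polynomials of degree at most $m$ the norm $\|Q\|=\max_{[a,b]}|QC|$. Suppose $Q\ne0$ and the maximum is attained at $\theta_0$. On a subinterval of $[a,b]$ of length $m^{-2}$ containing $\theta_0$, the function $C$ varies by a factor of at most $2$. On this subinterval $|Q|\le2|Q(\theta_0)|$, and Markov's polynomial inequality gives $|Q'|\le4m^4|Q(\theta_0)|$. Thus $QC$ has constant sign and modulus at least $\|Q\|/4$ on an interval of length $m^{-4}/8$.

Let $\mathcal F$ be the set of smooth functions supported in $[a,b]$ whose derivatives of orders $0,\ldots,\alpha'+1$ are bounded by $1$. A bump on the interval just found shows that

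$$\sup_{\varphi\in\mathcal F}\int QC\varphi\ge\varepsilon m^{-4\alpha'-8}\|Q\|.$$

The functionals $Q\mapsto\int QC\varphi$, $\varphi\in\mathcal F$, form a convex subset of a finite-dimensional space. By the separation theorem, this subset contains every functional of norm less than $\varepsilon m^{-4\alpha'-8}$.

Take disjoint bumps $b_1,b_2$ in $(e^{-\delta},1)$, of width $\asymp\delta$ and height $\delta^{\alpha-1/p}$. By Lemma 4, the functional $Q\mapsto\int QCb_i$ has norm $O(e^{-\sqrt{m/10}})$. Hence there are functions $\varphi_i\in O(m^{4\alpha'+8}e^{-\sqrt{m/10}})\mathcal F$ such that $f(x;b_i-\varphi_i)=0$ for all $x\le m$.

Choose $\xi_1,\xi_2$ with $\max|\xi_i|=1$ so that $\Delta=\sum\xi_i(b_i-\varphi_i)$ has zero integral. Let

$$\bar\Delta=b_1+b_2+(\|\varphi_1\|_\infty+\|\varphi_2\|_\infty)\chi_0,$$

where $\chi_0\ge0$ is smooth with compact support in $(0,1)$, equals $1$ on $[a,b]$, and satisfies $\chi_0^{(j)}=O(\delta^{-j})$. The $\varphi_i$ are smaller than any power of $\delta$, so (19) holds with $u=\delta$. Lemma 2 completes the proof. ∎

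**Proof of Corollary 2.** Sufficiency is Corollary 1. Conversely, Theorem 3 gives $r(KL_n)=O(1/L_n)$, and so $r(m)=O(1/m)$. By (7), $J(\delta)=O(1/\delta)$. Then $\mu(2\delta)\le\sqrt{2/\delta}\,J(\delta)=O(\delta^{-3/2})$, and integration gives (4). ∎

**Proof of Theorem 4.** Write $c=c_n$, and let $Tg=E_g\hat g_n^{LZ}-g$, extended linearly. Since $m_n+1\ge ec$, Stirling's formula shows that truncating (8) at $m_n$ causes an error $o(c)$. As $k$ is analytic, there are arbitrarily large $u_0>1$ with $k(u_0)\ne0$. Fix one, and fix $0<h\le1$ such that $k$ has no zero on $[u_0-h,u_0+h]$.

Let $b$ be a bump of height $c^{1/p-\alpha}$ on the interval $a^*+u_0\le c(1-y)\le a^*+u_0+h$. For $g_0\in\mathcal G(p,1,M')$ and small fixed $\eta$, the class contains both $g_0$ and $(1-\eta\int b)g_0+\eta b$. Hence $\|Tb\|_p=O(c^{-\alpha})$. On the interval $a^*\le c(1-\theta)\le a^*+h$, monotonicity of $C$ gives

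$$|Tb(\theta)|\ge\varepsilon c^{1/p-\alpha}\frac{C(1-(a^*+u_0)/c)}{C(1-(a^*+1)/c)}.$$

The last ratio is therefore bounded in $n$.

Given a small $\delta$, take the first $n$ with $(a^*+1)/c_n\le\delta$. If $u_0$ was chosen large enough, then $(a^*+u_0)/c_n\ge2\delta$, because $c_n=O(c_{n-1})$. Thus $C(1-2\delta)\le KC(1-\delta)$ for all small $\delta$. Iteration gives (3). ∎

## Appendix III. Proofs of the Lower Bounds for All Estimators

We use two lemmas, which are proved at the end. In this appendix $k$ is an index.

**Lemma 5.** *Let $\psi$ and $\tilde\psi$ be convex and nonincreasing, with $\tilde\psi-\psi$ bounded near $0$. Then $\tilde\ell(\delta)\asymp\ell(\delta)$ for small $\delta$, and $r(2m)\le\tilde r(m)\le r(m/2)$ for large $m$.*

**Lemma 6.** *There is an absolute constant $A>1$ with the following property. Let $l_\nu>0$ and $0=y_0<y_1<\cdots$ be finite or infinite sequences with $(y_{\nu+1}-y_\nu)l_\nu\ge A/192$. Lay out consecutive intervals from $0$, numbered $\nu=0,1,\ldots$, of lengths $l_0',l_1,l_2,\ldots$, where $l_0'\ge l_0$. Let $\Phi$ be continuous, with $\Phi(0)=0$ and slope $y_\nu$ on the $\nu$th interval. For $i\ge1$ put*

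$$\tau_i=\frac1{72}\sum_{\nu<i}l_\nu(i-\nu)^{-3/2}.$$

*Then $\tau_1+\cdots+\tau_i\le(l_0+\cdots+l_{i-1})/24$, and*

$$\sum_S\exp\Big\{\Phi\Big(\sum_{i\in S}\tau_i\Big)-\sum_{i\in S}y_i\tau_i\Big\}\le\frac1{10},$$

*where $S$ ranges over the nonempty finite sets of indices $i\ge1$.*

**Proof of Theorem 5.** Step 1 constructs the family and Step 2 gives the term $1/L_n$. Steps 3–5 give the boundary term.

**Step 1. The family.** For each integer $x>\mu(1)$, choose a minimizer $s_x\in(0,1]$ of $\psi(s)+xs$. The line $\lambda^x(s)=\psi(s_x)+x(s_x-s)$ supports $\psi$ at $s_x$, and $s_x$ is nonincreasing with limit zero. Start from any integer $x_1>\mu(1)$. Given $x_j$, let $x_{j+1}$ be the least integer $y>x_j$ such that

$$(\psi-\lambda^{x_j})(s_y)\ge A\quad\text{and}\quad(\psi-\lambda^y)(s_{x_j})\ge A.\tag{21}$$

Both quantities tend to infinity with $y$, so $x_{j+1}$ exists.

Write $\lambda_j=\lambda^{x_j}$ and $\Lambda=\max_j\lambda_j$. Let $t_j$ be the point where $\lambda_j$ and $\lambda_{j+1}$ cross, and put $t_0=\infty$. By (21), $t_j$ lies between $s_{x_{j+1}}$ and $s_{x_j}$, at distance at least $A/(x_{j+1}-x_j)$ from each. Hence $\Lambda=\lambda_j$ on the *cell* $I_j=[t_j,t_{j-1}]$, and

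$$(x_{j+1}-x_j)\min(|I_j|,|I_{j+1}|)\ge A.\tag{22}$$

Next we show that $0\le\psi-\Lambda\le A+1$ on $(0,s_{x_1}]$. Put $y=x_{j+1}-1$, for which (21) fails. Each function $\psi-\lambda^x$ is monotone on either side of its zero $s_x$. So one of $\psi-\lambda^{x_j}$ and $\psi-\lambda^y$ is less than $A$ throughout $[s_y,s_{x_j}]$. The lines $\lambda^y$ and $\lambda^{y+1}$ cross in $(0,1]$, and therefore differ by at most $1$ there. This proves the claim on $[s_y,s_{x_j}]$. On $[s_{y+1},s_y]$ we have $\psi-\lambda^{y+1}\le(\lambda^y-\lambda^{y+1})(s_y)\le1$.

Define

$$q(x)=q_0(x)+\sum_je^{\lambda_j(0)}I\{x=x_j\},\qquad q_0(x)=2^{-x}(x!)^{-\beta}.$$

Then (2) holds. By (22), $\lambda_k-\lambda_j\ge A(|j-k|-1)$ on $I_k$. Consequently

$$e^{\Lambda(s)}\le1/C(e^{-s})\le Ke^{\Lambda(s)},\qquad\psi(s)=\Lambda(s)+O(1),\qquad0<s\le4.\tag{23}$$

Let $N(s)=x_j$ for $t_j<s\le t_{j-1}$, so that $N=-\Lambda'$. If $[a,b)$ contains $\nu\ge1$ of the points $t_j$, then (22) and the Cauchy–Schwarz inequality give

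$$A(\nu-1)^2\le(b-a)\{N(a)-N(b)\}.\tag{24}$$

Choose integers $m\asymp L_n$ with $\sum_{x>m}q_0(x)\le1/n$. Since $C\le1$, the counts that exceed $m$ and are not among the $x_j$ have total probability at most $1/n$ for every $\theta$.

**Step 2. The interior bound.** By (24), only $O(\sqrt{\log n})$ of the $x_j$ are at most $3\log n$. For $\theta\le1/2$ we have $E\{(3/2)^X|\theta\}=O(1)$, so $P(X>3\log n|\theta)=O(1/n)$. Apply Lemma 3 to the functionals $f(x;\cdot)$ with $x\le m$ or $x=x_j\le3\log n$. Lemma 2 then gives $R_n^*\ge\varepsilon m^{-\alpha}$.

Let $r=r(K_0m)$, where $K_0>11$ will be fixed below. If $r<1/m$, then $\ell(r/12)<1/m$ and the proof is finished. We assume from now on that $r\ge1/m$. Then $(K_0-1)m\le J(r)\le K_0m$.

**Step 3. Choice of a scale and a cell.** We claim that, for large $K_0$, there is $\delta\ge r$ with $\delta=o(1)$ such that

$$J(\delta)\ge10m,\qquad\delta\{N(\delta)-N(4\delta)\}\ge7(D+1),\tag{25}$$

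where $D$ is the number of $j$ with $t_j\ge4\delta$. In the proof of this claim the implied constants do not depend on $K_0$.

Call the numbers $2^ir$, $i\ge0$, dyadic. For dyadic $d\le1/2$, (16) and (23) give

$$dN(2d)\le\Lambda(d)-\Lambda(2d)\le\sqrt{2d}\,J(d)+O(1).\tag{26}$$

By (24), the interval $[2d,4d)$ contains $O(1+\sqrt{K_0m}\,d^{1/4})$ of the $t_j$. There are $O(\log m)$ such intervals. So the number $D_0$ of $j$ with $t_j\ge2r$ is $O(\sqrt{K_0m})$.

Let $\delta_1$ be the largest dyadic number with $J(\delta_1)\ge10m$. Then $\delta_1=o(1)$, and (26) with $d=2\delta_1$ gives $N(4\delta_1)=O(m/\sqrt{\delta_1})$. Suppose that (25) fails for every dyadic $\delta\le\delta_1$. Summing the resulting bounds on the increments of $N$, we get

$$N(\delta)\le N(4\delta_1)+14(D_0+1)/\delta$$

for all these $\delta$. By (16) and (23), $J(\delta)-J(2\delta)\le\sqrt\delta N(\delta)+O(\delta^{-1/2})$. Another summation gives

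$$(K_0-11)m\le J(r)-J(2\delta_1)=O(m)+O(\sqrt{K_0m/r})=O(\sqrt{K_0}\,m).$$

This is impossible for large $K_0$, and the claim follows. Fix such $K_0$ and $\delta$.

By (24), an interval that is flat for $\Lambda$ has at most one $t_j$ in its interior. Lemma 5 thus provides a cell $I_k$ that meets $(0,r/12]$ in an interval of length at least $\varepsilon\ell(r/12)$. By (25) some $t_j$ lies in $[\delta,4\delta)$, so $I_k\subset(0,4\delta)$. Put $U=I_k\cap(0,\delta/6]$ and $u=|U|$. Either $U=I_k$ or $u\ge\delta/12$. Hence

$$u\ge\varepsilon\ell(r/12),\qquad u\ge|I_k|/48.\tag{27}$$

Let $V$ be the middle half of $U$.

**Step 4. An annihilating measure.** Write $\mathbf e_t$ for the unit mass at $t$. For a signed measure $\sigma$ set

$$\hat\sigma(x)=\int e^{-xt}\sigma(dt),\qquad[\sigma]_v=\int e^{\Lambda(v+t)-\Lambda(v)}|\sigma|(dt).$$

We construct a compactly supported $\sigma$ such that $V+\mathrm{supp}\,\sigma\subset(0,4)$ and

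$$\hat\sigma(x)=0\ \text{ for }x\in\{0,\ldots,m\}\cup\{x_j:j\ne k\},\qquad[\sigma-\mathbf e_0]_v\le1/2\ \text{ for }v\in V.\tag{28}$$

It is the convolution of four measures, one for each group of counts.

(a) *The counts $x_j$ with $j>k$.* Apply Lemma 6 with $l_0=u/4$, $l_\nu=|I_{k+\nu}|$ for $\nu\ge1$, $y_\nu=x_{k+\nu}-x_k$, and $\Phi(t)=(\Lambda-\lambda_k)(v-t)$. Its hypothesis follows from (22) and (27), and the $\tau_i$ do not depend on $v\in V$. Let $\sigma_1$ be the convolution over $i\ge1$ of

$$\mathbf e_0-e^{-x_{k+i}\tau_i}\mathbf e_{-\tau_i},$$

defined by its expansion over finite sets $S$. The lemma shows that this expansion converges absolutely and that $[\sigma_1-\mathbf e_0]_v\le1/10$ on $V$. The support lies in $[-v/24,0]$. The transform $\hat\sigma_1(x)=\prod_i\{1-e^{(x-x_{k+i})\tau_i}\}$ vanishes at every $x_j$ with $j>k$.

(b) *The counts $x_j$ with $j<k$ and $t_j<4\delta$.* Apply the lemma again, with $l_0=u/4$, $l_\nu=|I_{k-\nu}|$ for $\nu\ge1$, $y_\nu=x_k-x_{k-\nu}$, and $\Phi(t)=(\Lambda-\lambda_k)(v+t)$. Let $\sigma_2$ be the convolution of

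$$\mathbf e_0-e^{x_{k-i}\tau_i}\mathbf e_{\tau_i}$$

over those $i$ with $t_{k-i}<4\delta$. Its transform vanishes at the required counts, and $[\sigma_2-\mathbf e_0]_v\le1/10$ on $V$. These $\tau_i$ involve only cells contained in $(0,4\delta)$. So the support of $\sigma_2$ lies in $[0,\delta/6]$.

(c) *The $D$ counts $x_j$ with $t_j\ge4\delta$.* If $D=0$, take $\sigma_3=\mathbf e_0$. Otherwise put $\tau=\delta/(3D)$ and $z_j=e^{\{N(4\delta)-x_j\}\tau}\ge1$. Multiply $\prod_j(1-z/z_j)$ by the Taylor polynomial of degree $D-1$ of its reciprocal. The product vanishes at each $z_j$ and has the form

$$1+\sum_{i=D}^{2D-1}\gamma_iz^i,\qquad\sum_i|\gamma_i|\le2^D\binom{2D-1}{D-1}\le8^D.$$

Set $\sigma_3=\mathbf e_0+\sum_i\gamma_ie^{N(4\delta)i\tau}\mathbf e_{i\tau}$. Its transform vanishes at the required counts, and its support lies in $[0,2\delta/3]$. Since $N\ge N(\delta)$ on $(0,\delta]$, (25) gives

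$$[\sigma_3-\mathbf e_0]_{\delta/3}\le8^D\exp[-\delta\{N(\delta)-N(4\delta)\}/3]\le1/10.$$

(d) *The counts $0,\ldots,m$.* By (25), Lemma 4 applies at $v=\delta$. The Hahn–Banach and Riesz theorems provide a signed measure $\rho$ on $[\delta,3-\delta]$ such that $\hat\rho(x)=1$ for $x=0,\ldots,m$ and

$$\int e^{\psi(\delta+t)-\psi(\delta)}|\rho|(dt)\le e^{-m\sqrt\delta}\le e^{-\sqrt m}.$$

Put $\sigma_4=\mathbf e_0-\rho$. By (23), $[\sigma_4-\mathbf e_0]_\delta\le1/10$ for large $n$.

Now let $\sigma=\sigma_1*\sigma_2*\sigma_3*\sigma_4$. For any two of the measures involved,

$$[\sigma'*\sigma'']_v\le[\sigma']_v\sup\{[\sigma'']_{v+t}:t\in\mathrm{supp}\,\sigma'\}.$$

If $\sigma''$ is supported in $[0,\infty)$, then $[\sigma'']_v$ is nondecreasing in $v$, by the convexity of $\Lambda$. Starting from $v\in V$, the position is at most $v$ after a shift by $\sigma_1$, at most $\delta/3$ after $\sigma_2$, and at most $\delta$ after $\sigma_3$. Expanding the convolution about $\mathbf e_0$, we obtain $[\sigma-\mathbf e_0]_v\le1.1^4-1<1/2$. This proves (28).

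**Step 5. The perturbation.** Take three disjoint bumps $b_1,b_2,b_3$ in the middle quarter of $U$, of width $\asymp u$ and height $u^{\alpha-1/p}$. For $b=\sum\xi_ib_i$, define

$$F(s)=\frac1{C(e^{-s})}\int b(s-t)e^{-\lambda_k(s-t)}\sigma(dt),\qquad\Delta(\theta)=\theta^{-1}F(-\log\theta).$$

Choose the $\xi_i$, with $\max|\xi_i|=1$, so that $\int b=0$ and $\int\Delta=0$. Define $\bar F$ and $\bar\Delta$ in the same way from $b_1+b_2+b_3$ and $|\sigma|$. Then $\bar\Delta\ge|\Delta|$, and both have compact support in $(e^{-4},1)$.

We verify (19). For fixed $t$, the function $v\mapsto e^{-\lambda_k(v)}/C(e^{-v-t})$ is a sum of exponentials with positive coefficients. It is analytic where $\mathrm{Re}\,v+t>0$, and its modulus is at most its value at $\mathrm{Re}\,v$. Apply Cauchy's estimate on disks of radius $u/8$, together with (23). On the middle quarter of $U$, the $j$th derivative of this function is

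$$O(u^{-j})\max_{v\in V}e^{\Lambda(v+t)-\Lambda(v)}.$$

The exponent is convex in $v\in V$, because $\Lambda$ is linear on $V$. The maximum is therefore attained at an endpoint, and its integral against $|\sigma|$ is at most $3$ by (28). Minkowski's inequality gives $\|F^{(j)}\|_p+\|\bar F^{(j)}\|_p=O(u^{\alpha-j})$, with norms taken over $(0,4)$.

For the lower bound in (19), write

$$F(s)=\frac{e^{-\lambda_k(s)}}{C(e^{-s})}\int b(s-t)e^{-x_kt}\sigma(dt).$$

The first factor is at least $1$. Also $e^{-x_kt}\le e^{\Lambda(v+t)-\Lambda(v)}$ for $v\in V$. By (28), $\|F\|_p\ge\|b\|_p/2\ge\varepsilon u^\alpha$. The change of variable $\theta=e^{-s}$ preserves these bounds, so $\Delta$ is a perturbation at scale $u$.

Finally,

$$f(x;\Delta)=q(x)\hat\sigma(x)\int b(s)e^{-xs-\lambda_k(s)}ds.$$

By (28) this vanishes for $x\le m$ and for $x=x_j$ with $j\ne k$. It vanishes for $x=x_k$ because $\int b=0$. Thus $\sum_x|f(x;\Delta)|\le\|\Delta\|_1/n=O(1/n)$. Lemma 2 and (27) give $R_n^*\ge\varepsilon\ell(r/12)^\alpha$. With Step 2, this proves the theorem. ∎

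**Proof of Corollary 3.** (i) Choose $\delta_j\le1$ with $\delta_{j+1}\le\delta_j/48$ and $\sqrt{\delta_j}\,\phi(\delta_j)\ge4^j$. Put

$$\psi(s)=\sum_{j\ge1}2^j\delta_j^{-1/2}\max(1-s/\delta_j,0).$$

Then $\psi\le\phi$ on $(0,1]$, $J(\delta_j/2)\ge2^{j-1}/\delta_j$, and $\ell(\delta_j/24)\ge\delta_j/48$. Take the family of Theorem 5. Since $-\log\theta\ge1-\theta$, multiplying $q$ by a constant gives the required bound on $C$. For the largest $n$ with $KL_n\le2^{j-1}/\delta_j$, we have $r(KL_n)\ge\delta_j/2$. Hence $L_n^\alpha R_n^*\ge\varepsilon2^{j\alpha}$.

(ii) The function $\varrho$ is continuous, and $\varrho(Km)\asymp\varrho(m)$ for fixed $K$. For $j\ge j_0$, choose $m_j$ with $\varrho(m_j)=2^{-j}$. Then $m_{j+1}\ge2m_j$. Let $\mu=2^{j/2}m_j$ on $(2^{-j-1},2^{-j}]$, let $\mu=0$ beyond $2^{-j_0}$, and put $\psi(s)=\int_s^\infty\mu$. Then $\psi(0+)=\infty$, and $\ell(\delta)\ge\delta/4$ for small $\delta$. Also $2^{j+1}+J(2^{-j-1})\asymp m_j$, so $r(m)\asymp\varrho(m)$. Apply Theorems 1 and 5 and Lemma 5.

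(iii) Let $J_1(\delta)=1/\delta+J(\delta)$. The assumption on $\mu$ gives $J_1(\delta/2)=O(J_1(\delta))$. Since $\ell(\delta)\le\delta$, the condition $\ell J=O(1)$ is equivalent to $\ell(a\delta)J_1(\delta)=O(1)$, for any fixed $a>0$. This is the statement $m\ell(ar(m))=O(1)$. Use Theorem 2 and Lemma 5 with $a=4$, and Theorem 5 with $a=1/12$. ∎

**Proof of Lemma 5.** On a flat interval of length $d$, the function $\psi$ is within $1$ of a linear function. So $\tilde\psi$ is within $O(1)$ of that function. By convexity, $\tilde\mu$ varies by $O(1/d)$ on the middle third of the interval. A subinterval of length $\varepsilon d$ is therefore flat for $\tilde\psi$, and $\tilde\ell\ge\varepsilon\ell$. Integration by parts gives $\tilde J(\delta)=J(\delta)+O(\delta^{-1/2})$. Hence $1/\delta+\tilde J(\delta)\le2\{1/\delta+J(\delta)\}$ for small $\delta$. Both assertions follow by symmetry. ∎

**Proof of Lemma 6.** The first assertion holds because $\sum_{d\ge1}d^{-3/2}<3$. Put $A_0=A/192$. Build a set $S$ by adding its elements in increasing order. Suppose that the current sum $T$ of the $\tau$'s lies in interval $\nu_0$, that the next element is $i$, and that $T+\tau_i$ lies in interval $\nu_1$. By the first assertion, $\nu_0\le\nu_1<i$. Adding $i$ multiplies the summand by $e^{-E}$, where

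$$E=\int_T^{T+\tau_i}\{y_i-\Phi'(t)\}dt.$$

Each interval strictly between $\nu_0$ and $\nu_1$ contributes at least $A_0$. So $E\ge A_0(\nu_1-\nu_0-1)$. By the Cauchy–Schwarz inequality, we also have

$$E\ge(y_i-y_{\nu_1})\tau_i\ge\frac{A_0}{72}\Big(\sum_{\nu=\nu_1}^{i-1}\frac1{l_\nu}\Big)\Big(\sum_{\nu=\nu_1}^{i-1}\frac{l_\nu}{(i-\nu)^{3/2}}\Big)\ge\frac{A_0}{72}\Big(\sum_{d=1}^{i-\nu_1}d^{-3/4}\Big)^2\ge\frac{A_0}{72}\sqrt{i-\nu_1}.$$

Since $i-\nu_0\le3\max(i-\nu_1,\nu_1-\nu_0-1)$, the two bounds give $E\ge(A_0/72)\sqrt{(i-\nu_0)/3}$. For a large absolute constant $A$, the sum of $e^{-E}$ over all possible next elements is thus at most $1/11$, whatever the earlier elements were. The sets of size $d$ contribute at most $11^{-d}$, and $\sum_{d\ge1}11^{-d}=1/10$. ∎
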